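# The Critical Learning Rate of an Online Convex Mixture of Expert Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sigmoid-gradient mixture of two experts keeps its weight in $[0,1]$, so it cannot diverge at any learning rate. We show that on unbounded signals it nevertheless has a sharp critical learning rate $\mu_c$. Below $\mu_c$ it keeps combining the experts. Above $\mu_c$ it freezes, and spends almost all rounds copying a single expert. For stationary Gaussian errors we give a formula for $\mu_c$ that depends only on the $2\times2$ error covariance, and not on correlation in time. Above the threshold, the weight stays away from the endpoints in only $n^{\mu_c/\mu+o(1)}$ of the first $n$ rounds, and the average loss converges to that of the better expert. For Laplacian errors the threshold is zero, and the mixture can freeze on an arbitrarily worse expert at every small learning rate. The loss limits persist for the clipped algorithm as the clipping is relaxed. The derivations use no separation or diffusion approximations.

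## I. Introduction

A standard way to avoid choosing between two adaptive algorithms is to run both and learn a convex combination of their outputs. In the scheme of Arenas-García, Figueiras-Vidal and Sayed [1], the weight is the sigmoid of a variable trained by stochastic gradient descent. Approximate steady-state analyses predict that this mixture beats both experts when their errors are weakly correlated [1], [2]. Donmez, Tunc and Kozat [3] gave a loss bound without approximations, for bounded signals and weights that stay away from $0$ and $1$. Later work relates reparameterized gradient descent to mirror descent [4], [5] and reaches $O(\sqrt n)$ regret [6], for bounded gradients on compact domains.

It is suggested in [3] that the bounds may extend to Gaussian and Laplacian signals, provided that the effect of rare large samples fades. This raises a question that, to our knowledge, has not been studied: *for which learning rates does that effect fade, and what does the mixture do when it does not?* The slowdown of the update near the endpoints is well known and is the reason for clipping the weight. No threshold appears to be known, however. The survey [7] observes that the update cannot diverge and that large learning rates can be used.

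The answer comes from comparing two exponentials. One large sample can move the trained variable a distance $r$, and the return then takes about $e^r$ rounds. The gradient is a product of two signals, so for Gaussian signals such a move has probability about $e^{-r\mu_c/\mu}$. The mean return time therefore becomes infinite at a finite learning rate. We prove that this threshold is exact, find the occupation exponents above it, and determine which expert is selected.

Exponentially distributed depths with exponential escape times are the mechanism of Bouchaud's trap model of glasses [8], and $\mu$ plays the role of inverse temperature. Here the algorithm creates its own traps, and their depths depend on both its state and the past of the signal. Other learning-rate effects are known, including heavy-tailed iterates in linear regression [9] and a regret threshold for softmax gradient bandits [10]. They arise from multiplicative instability and from partial feedback, respectively.

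Section II describes the algorithm and defines the threshold. Section III proves a guarantee below the threshold and then shows that its range cannot be extended. Section IV gives examples, and Section V concludes.

## II. Problem Description

Two experts produce estimates $\hat y_{1,t},\hat y_{2,t}$ of a signal $y_t$. The mixture outputs
$$\hat y_t=\lambda_t\hat y_{1,t}+(1-\lambda_t)\hat y_{2,t},\qquad \lambda_t=\frac1{1+e^{-\rho_t}},$$
and accumulates the loss $L_n=\sum_{t=1}^n(y_t-\hat y_t)^2$. The loss of a fixed weight $\beta$ is $L_n(\beta)$.

Let $e_{i,t}=y_t-\hat y_{i,t}$ and $x_t=(e_{1,t},e_{2,t})^T$. For $x=(e_1,e_2)^T$, write
$$d=e_2-e_1,\qquad e(\lambda)=\lambda e_1+(1-\lambda)e_2,\qquad g(\lambda,x)=\lambda(1-\lambda)\,e(\lambda)\,d .$$
Throughout, $\lambda$ is the sigmoid of $\rho$. The update of [1], [3] starts at $\rho_1=0$ and sets
$$\rho_{t+1}=F_{x_t}(\rho_t),\qquad F_x(\rho)=\rho+\mu g(\lambda,x). \tag{1}$$
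The clipped version projects $\rho_{t+1}$ onto $[-\bar\rho,\bar\rho]$, where $\bar\rho=\ln\frac{1-\lambda^+}{\lambda^+}$. The value $\lambda^+=0$ means no clipping.

We assume that $\{x_t\}_{t\in\mathbb Z}$ is stationary and ergodic, with all moments finite. Put $J_i=Ee_{i,t}^2$ and $D=Ed_t^2$. We treat the case in which mixing is useful, $Ee_{1,t}e_{2,t}<\min(J_1,J_2)$. Then
$$J(\lambda)=Ee(\lambda)^2=J_o+D(\lambda-\beta_o)^2$$
with $0<\beta_o<1$ and $J_o<\min(J_1,J_2)$. Also,
$$E[e(\lambda)d]=D(\beta_o-\lambda). \tag{2}$$

The largest steps that a sample can cause toward experts 1 and 2 are $\mu Q_1$ and $\mu Q_2$, where
$$Q_1(x)=\max_{0\le\lambda\le1}g(\lambda,x),\qquad Q_2(x)=\max_{0\le\lambda\le1}\{-g(\lambda,x)\}.$$
Let $Q=\max(Q_1,Q_2)$, and define
$$\mu_i=\sup\{\mu\ge0:\ Ee^{\mu Q_i(x_0)}<\infty\},\qquad \mu_c=\min(\mu_1,\mu_2). \tag{3}$$

For $0<\kappa<1/2$, let
$$N_n(\kappa)=\#\{t\le n:\kappa\le\lambda_t\le1-\kappa\},\qquad M_n=\#\{t\le n:\lambda_t\le1/2\}.$$
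The algorithm *keeps mixing* if $\lim_{\kappa\to0}\liminf_nN_n(\kappa)/n=1$. It *freezes* if $N_n(\kappa)/n\to0$ for every $\kappa$.

## III. An Analysis for Unbounded Signals

We first treat learning rates below $\mu_c$. We then show that the algorithm freezes above $\mu_c$, both for correlated Gaussian errors and for general independent samples.

**Theorem 1:** Suppose $\mu<\mu_i$. For every $\epsilon>0$ there is $\kappa>0$, independent of $\lambda^+$, such that almost surely the rounds in which expert $i$ has weight above $1-\kappa$ have upper density at most $\epsilon$. In particular, the algorithm keeps mixing if $\mu<\mu_c$. If $\mu<\mu_c$ and $\lambda^+\le\min(\beta_o,1-\beta_o)$, then almost surely
$$\limsup_n\frac{L_n}n\le J_o+\frac\mu2E\big[\|x_0\|^4e^{\mu Q(x_0)}\big]<\infty. \tag{4}$$

Thus, whenever $\mu_c>0$, small learning rates give average loss $J_o+O(\mu)$ and beat both experts, with or without clipping.

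**Proof:** We begin with three inequalities used throughout the paper. Put $u=e^\rho$, $u'=e^{F_x(\rho)}$, $\Delta=\mu g(\lambda,x)$ and $w=2\mu\|x\|^2$. Then
$$|\Delta|\le we^{-|\rho|}, \tag{5}$$
$$-w\le u'-u\le we^{\mu Q_1(x)}, \tag{6}$$
$$u'-u\le\mu e_1d+\frac{3w+w^2e^{w/u}}u. \tag{7}$$
Inequality (5) follows from $\lambda(1-\lambda)\le e^{-|\rho|}$ and $|e(\lambda)d|\le\sqrt2\|x\|^2$. It gives $u|\Delta|\le w$, and (6) follows from $\Delta\le e^\Delta-1\le\Delta_+e^{\Delta_+}$. For (7), use $u\Delta=\mu\lambda^2e(\lambda)d$, the bound $e^\Delta-1-\Delta\le\Delta^2e^{|\Delta|}$, and
$$|\lambda^2e(\lambda)d-e_1d|\le(1-\lambda)\big(2|e(\lambda)d|+d^2\big)\le6\|x\|^2/u .$$

Clipping only shortens a step. Hence it preserves (5) and (6), and it preserves (7) whenever the new odds exceed $1$. Exchanging the experts gives the same inequalities for $e^{-\rho}$, with $Q_2$ and $-e_2d$ in place of $Q_1$ and $e_1d$. By (2), both $e_1d$ and $-e_2d$ have negative mean.

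Now take $i=1$. By Hölder's inequality, $G(x)=we^{\mu Q_1(x)}$ is integrable. Let $h_U(x)=\sup_{u\ge U}(u'-u)$. By (6) and (7), $-w\le h_U\le G$ and $\lim_{U\to\infty}h_U\le\mu e_1d$. So $Eh_U<0$ for some $U\ge1$. The excess $r_t=(e^{\rho_t}-U)_+$ satisfies
$$r_{t+1}\le\max\{G(x_t),\ r_t+h_U(x_t)\}.$$
Iterating, as in Loynes' argument for queues [11], gives
$$r_t\le W_t=\sup_{k<t}\Big[G(x_k)+\sum_{k<j<t}h_U(x_j)\Big].$$
The sequence $W_t$ is stationary and ergodic. It is finite because $Eh_U<0$ and $G(x_{-k})/k\to0$ almost surely. The upper density of rounds with $e^{\rho_t}>U+A$ is therefore at most $P(W_0>A)$, which tends to zero as $A\to\infty$. The case $i=2$ is symmetric.

For (4) we use the potential suggested by the reparameterization viewpoint of [4], [5]. For $\beta\in(0,1)$, let
$$\Phi(\rho)=(1-\beta)e^\rho+\beta e^{-\rho}+(1-2\beta)\rho .$$
Then $\Phi'=(\lambda-\beta)/(\lambda(1-\lambda))$ and $0<\Phi''\le e^{|\rho|}$. The first-order term of a step is
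$$\Phi'(\rho)\Delta=\mu e(\lambda)\big(e(\beta)-e(\lambda)\big)\le\tfrac\mu2\big(e(\beta)^2-e(\lambda)^2\big).$$
The Taylor remainder is at most $\frac12\Delta^2e^{|\rho|+|\Delta|}\le\frac{\mu^2}4\|x\|^4e^{\mu Q(x)}$. Clipping cannot increase $\Phi$ if $\beta\in[\lambda^+,1-\lambda^+]$. Summing gives, for every individual sequence,
$$L_n\le L_n(\beta)+\frac2\mu(2\beta-1)\ln\frac\beta{1-\beta}+\frac\mu2\sum_{t=1}^n\|x_t\|^4e^{\mu Q(x_t)}. \tag{8}$$
Take $\beta=\beta_o$ and apply the ergodic theorem. $\Box$

Our main result concerns Gaussian errors of the form
$$x_t=\sum_{j\ge0}A_j\xi_{t-j},\qquad\det A_0\ne0,\qquad\sum_{j\ge m}\|A_j\|^2=O(m^{-c_0}), \tag{9}$$
where $c_0>0$ and the $\xi_t$ are independent standard Gaussian vectors in $\mathbb R^2$. This class includes stable vector ARMA processes with nonsingular innovations, as well as long-memory processes. Write $\Sigma=Ex_tx_t^T$.

**Theorem 2:** Assume (9), and label the experts so that $J_1\le J_2$. Then
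$$\frac1{\mu_i}=\max_{0\le\lambda\le1}\theta_i(\lambda),\qquad\theta_{1,2}(\lambda)=\lambda(1-\lambda)\Big[\sqrt{DJ(\lambda)}\pm D(\beta_o-\lambda)\Big], \tag{10}$$
and $\mu_c=\mu_1\le\mu_2$, with equality exactly when $J_1=J_2$.

Let $\mu>\mu_c$. Without clipping, almost surely and for every $\kappa\in(0,1/2)$,
$$N_n(\kappa)=n^{\mu_1/\mu+o(1)},\qquad M_n=n^{\mu_1/\min(\mu,\mu_2)+o(1)},\qquad\frac{L_n}n\to J_1. \tag{11}$$
With clipping,
$$\lim_{\lambda^+\downarrow0}\ \limsup_nE\Big|\frac{L_n}n-J_1\Big|=0. \tag{12}$$

Above $\mu_c$ the algorithm loses the whole benefit of mixing, but asymptotically it loses nothing more, however large $\mu$ is. When $J_1<J_2$ there is a second transition at $\mu_2$, where the exponent of the time spent favoring the worse expert stops decreasing.

All of these quantities depend only on $\Sigma$. This is not obvious for correlated errors. A large sample is then preceded by other large samples, which tend to saturate the sigmoid before it arrives. Step 1 below shows that the weight can pass through these earlier samples at a cost in probability too small to change the exponents.

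**Proof:** Upper signs refer to $i=1$ and lower signs to $i=2$. For $a,b\in\mathbb R^2$, the eigenvalues of $ab^T+ba^T$ are $a^Tb\pm\|a\|\|b\|$. Hence, in the coordinates $\Sigma^{-1/2}x$, the quadratic form $2g(\lambda,\cdot)$ has eigenvalues $\theta_1(\lambda)$ and $-\theta_2(\lambda)$. So the maximum of $2Q_i(x)/x^T\Sigma^{-1}x$ is $\max\theta_i$. Since $Q_i$ is continuous and homogeneous of degree two, integration in polar coordinates gives (10). We also obtain
$$2\mu_iQ_i(x)\le x^T\Sigma^{-1}x, \tag{13}$$
with equality at some $x^*$ for which $Q_i(x^*)=1$. Let $\rho^*$ correspond to a weight $\lambda^*\in(0,1)$ with $g(\lambda^*,x^*)=\pm1$.

The function $\phi(z)=\sqrt{DJ_o+D^2z^2}+Dz$ is strictly increasing, and
$$\theta_1(\lambda)=\lambda(1-\lambda)\phi(\beta_o-\lambda),\qquad\theta_2(1-\lambda)=\lambda(1-\lambda)\phi(1-\beta_o-\lambda).$$
As $J_2-J_1=D(2\beta_o-1)$, this proves the comparison of $\mu_1$ and $\mu_2$.

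Put $\alpha_i=\mu_i/\mu$ and $\bar\alpha_i=\min(1,\alpha_i)$, so that $\alpha_1<1$. Fix a small $\eta>0$. Constants $m$, $c$ and $\delta\le\eta/4$ are chosen, in that order, in Step 1. For a large horizon $n$, let
$$\ell=\ln n,\qquad B=\lceil n^\delta\rceil,\qquad\mathcal F_t=\sigma(\xi_j:j\le t).$$
To cover clipping, we allow any $\bar\rho\in[(1-\eta)\ell,\infty]$ and any $\mathcal F_0$-measurable start with $|\rho_1|\le\bar\rho$. An event is *likely* if its failure probability is bounded by a negative power of $n$, uniformly in these choices. Constants $C$ do not depend on $n$.

*Step 1: the probability of a long jump.* Given $\mathcal F_{t-1}$, the block $X_t=(x_t,\dots,x_{t+m})$ is Gaussian, with a random mean $p_t$ and a fixed nonsingular covariance $\Gamma$. Let $\Sigma_m=\sum_{j=0}^{m-2}A_jA_j^T$. Choose $m\ge2$ so that, for both values of $i$,
$$x^{*T}\Sigma_m^{-1}x^*\le2\mu_i+\mu\eta .$$
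Setting $\xi_{t+m-j}=A_j^T\Sigma_m^{-1}x^*$ for $0\le j\le m-2$, and all other innovations to zero, produces a block
$$z=(0,0,z_2,\dots,z_m),\qquad z_m=x^*,\qquad z^T\Gamma^{-1}z\le2\mu_i+\mu\eta. \tag{14}$$

Let $v_t=(x_t,p_t)$, and choose $c>0$ with $Ee^{c\|v_t\|^2}\le2$. Call a time $t$ *ready* if $\|p_t\|^2\le4\delta\ell/c$ and $F_{a_0}(\rho_t)=0$ for some vector $a_0$ with $\|a_0\|^2\le4\delta\ell/c$. This event belongs to $\mathcal F_{t-1}$. For fixed $s\in[0,1-\eta]$, an *$(i,s)$-success* at $t$ is the event
$$|\rho_{t+1}|\le1/\ell\quad\text{and}\quad\pm\rho_{t+m+1}\ge s\ell .$$
We claim that, if $\delta$ is small enough, then at every ready time
$$P\big((i,s)\text{-success at }t\mid\mathcal F_{t-1}\big)\ge\pi:=n^{-\alpha_is-\eta}. \tag{15}$$

Set $R=(s\ell+|\rho^*|+1)/\mu$. If $b\ge0$ and $2\mu\|x\|^2\le e^b$, then (5) and the intermediate value theorem give
$$F_x([-b-1,b+1])\supseteq[-b,b].$$
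Apply this backward from $\rho^*$. We obtain a point $r$ that the successive inputs $\sqrt Rz_2,\dots,\sqrt Rz_{m-1}$ carry to $\rho^*$, with $r$ and all intermediate states of size $O(\ln\ell)$. Since $g(1/2,x)=(e_2^2-e_1^2)/8$, there is a vector $a_1$ with $F_{a_1}(0)=r$ and $\|a_1\|^2=O(\ln\ell)$. The block
$$X^\circ=(a_0,a_1,\sqrt Rz_2,\dots,\sqrt Rz_m)$$
therefore produces the path $\rho_t,\,0,\,r,\dots,\rho^*,\,\rho^*\pm\mu R$.

When $\|x\|^2=O(\ell)$, the first derivatives of $F_x(\rho)$ in $x$ and $\rho$ are $O(\ell)$, uniformly in $\rho$. So every block within $\ell^{-m-3}$ of $X^\circ$ gives a success. Clipping can affect only the last step, and it does no harm because $\bar\rho\ge s\ell$.

By (14) and readiness, on this ball
$$\tfrac12(X-p_t)^T\Gamma^{-1}(X-p_t)\le\big(\alpha_is+\eta/2+C\sqrt\delta+o(1)\big)\ell,$$
with $C$ independent of $\delta$. The ball has volume $n^{-o(1)}$. Choosing $C\sqrt\delta<\eta/4$ proves (15).

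*Step 2: behavior near the endpoints.* Let
$$\tilde v_t=(\tilde x_t,\tilde p_t)=E[v_t\mid\xi_{t-B+1},\dots,\xi_t].$$
Let $\mathcal G$ be the event that both of the following hold:

- $\|v_t\|\le\ell$ and $\|v_t-\tilde v_t\|\le\ell^{-2}$ for all $t\in[1,2n]$.
- On every interval in $[1,2n]$ of length at least $B$, the average of $x_tx_t^T$ is within $1/\ell$ of $\Sigma$.

This event is likely. For the first condition, use Gaussian tails and $E\|v_t-\tilde v_t\|^2=O(B^{-c_0})$. For the second, (9) bounds the autocovariance at lag $j$ by $O(j^{-c_0/2})$. Each entry of each average thus has variance $O(B^{-c_1})$ for some $c_1>0$. A Gaussian polynomial $Y$ of degree two satisfies $\|Y\|_q\le(q-1)\|Y\|_2$ for $q\ge2$ [12, Ch. 5]. Markov's inequality with large $q$ then allows a union bound over all intervals.

Call $t\in[1,n]$ *deep on side $i$* if $e^{\pm\rho_t}>B^2$. Call all other times *shallow*, including all times outside $[1,n]$. Let $T_i$ count the deep times on side $i$, and let $S=n-T_1-T_2$.

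Put $\gamma=\frac12\mu D\min(\beta_o,1-\beta_o)$. On $\mathcal G$ we have $w_t\le2\mu\ell^2$, and the averages of $\mu e_{1,t}d_t$ and $-\mu e_{2,t}d_t$ over the above intervals are at most $-\gamma$. This has three consequences on $\mathcal G$.

(a) If $e^{|\rho_t|}\ge B^2/3$, the next step has size $O(\ell^2/B^2)$, by (5). In particular, a run of deep times stays on one side.

(b) A run of deep times that starts with $e^{|\rho|}=V$ lasts at most $CV$ rounds. Indeed, the last term of (7) is $o(1)$ during the run. After $k\ge B$ steps the odds are therefore at most $V-\gamma k/2$.

(c) If $t\le n$, $s\in(2\delta,1)$ is fixed and $\pm\rho_t\ge s\ell$, then $e^{\pm\rho}>B^2$ for the next $\lfloor n^s/\ell^3\rfloor$ rounds. This follows from the lower bound in (6).

*Step 3: shallow times lead to ready times.* Let $I_\tau=[\tau+B,\tau+B+B^3)$, and define
$$H_\tau=\Big\{\sum_{t\in I_\tau}e^{c\|\tilde v_t\|^2}\le8B^3\Big\}.$$
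This event depends only on innovations after time $\tau$. By the inequalities of Jensen and Markov, its probability is at least $3/4$. The same holds conditionally on $\mathcal F_\tau$ when $\tau$ is a stopping time.

We claim that on $\mathcal G\cap H_\tau$,
$$I_\tau\subseteq[1,n]\ \text{ and }\ e^{|\rho_{\tau+B}|}\le2B^2\quad\Longrightarrow\quad I_\tau\text{ contains a ready time}. \tag{16}$$
Here $\sum_{I_\tau}e^{c\|v_t\|^2}\le9B^3$, so $\|v_t\|^2\le4\delta\ell/c$ throughout $I_\tau$. By symmetry, suppose $\rho_{\tau+B}\ge0$. Choose a constant $U\ge1$ such that
$$(3w+w^2e^{w/U})/U\le(\gamma/18)e^{c\|x\|^2}\quad\text{for all }x.$$
If $e^{\rho_t}>U$ throughout $I_\tau$, then (7) bounds the total change in the odds by $-\gamma(B^3-1)+\gamma B^3/2<-2B^2$. This is impossible, so there is a first $t\in I_\tau$ with $e^{\rho_t}\le U$.

If $\rho_t\ge0$, a bounded multiple of the input $(1,0)^T$ sends $\rho_t$ to zero, and $t$ is ready. If $\rho_t<0$, then $t-1\in I_\tau$ and $\rho_{t-1}>0$. A multiple $\vartheta x_{t-1}$ with $0<\vartheta<1$ then sends $\rho_{t-1}$ to zero, and $t-1$ is ready. This proves (16).

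We now define successive *trials*. A trial begins at the first shallow time $\tau\ge1$ after the preceding trial. Let $\tau'$ be the first shallow time at or after $\tau+B$. The trial occupies $[\tau,\tau'+2B^3)$, and it is *complete* if $\tau'+2B^3\le n$. It contains at most $3B^3$ shallow times. If $K$ is the number of complete trials, then
$$S\le3B^3(K+1). \tag{17}$$

Let $\mathcal R$ be the event that $[\tau,\tau'+B+B^3)$ contains a ready time. For a complete trial, $\mathcal G\cap H_\tau\cap H_{\tau'}$ implies $\mathcal R$. If $\tau'=\tau+B$, this is (16) at $\tau$. Otherwise $\tau'-1$ is deep, so (a) gives $e^{|\rho_{\tau'+B}|}\le2B^2$, and (16) applies at $\tau'$.

Fix $(i,s)$. Say that the trial *succeeds* if $\mathcal R$ holds and a success occurs at its first ready time. Let $\mathcal E$ be the event that the trial succeeds or that $(H_\tau\cap H_{\tau'})\setminus\mathcal R$ holds. The event that $\mathcal R$ holds with first ready time $t$ belongs to $\mathcal F_{t-1}$. Hence (15) gives
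$$P(\mathcal E\mid\mathcal F_{\tau-1})\ge\pi\,P\big(\mathcal R\cup(H_\tau\cap H_{\tau'})\mid\mathcal F_{\tau-1}\big)\ge\pi/2 .$$
The event $\mathcal E$ is determined before the next trial begins. On $\mathcal G$, it implies success if the trial is complete. Consequently, except with probability $P(\mathcal G^c)+ne^{-\ell^2/2}$,
$$\text{every }\lceil\ell^2n^{\alpha_is+\eta}\rceil\text{ consecutive complete trials include an }(i,s)\text{-success}. \tag{18}$$

*Step 4: an upper bound on the deep time.* List the shallow times from $1-B$ onward as $t_1<t_2<\cdots$, and put
$$Z_j=\exp\{\mu Q_i(\tilde x_{t_j+B})\}\ge1 .$$
Since $t_j$ is a stopping time, $\tilde x_{t_j+B}$ has the law of $\tilde x_0$. By (13) and Jensen's inequality, $EZ_j^q\le(1-q/\alpha_i)^{-1}$ for $0<q<\alpha_i$.

On $\mathcal G$, consider a maximal deep run on side $i$ that starts at $t+1\ge2$ with odds $V$. If the entering step has size at most $1$, then $V\le3B^2$, and there are at most $S$ such runs. Otherwise (5) gives $e^{|\rho_t|}\le2\mu\ell^2$. Then either $t-B\le0$, or (6) gives
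$$e^{|\rho_{t-B}|}\le2\mu\ell^2(B+1)\le B^2.$$
So $t-B=t_j$ for some $j\le S+B$, and $V\le2\mu\ell^2e^{\mu Q_i(x_t)}\le B^2Z_j$. Different runs give different indices $j$. By (b),
$$T_i\le Ce^{|\rho_1|}+CB^2\sum_{j\le S+B}Z_j .$$

For $q<\bar\alpha_i$, subadditivity gives $E(\sum_{j\le k}Z_j)^q\le Ck$. Take $q$ close to $\bar\alpha_i$ and apply Markov's inequality. For each fixed $b\ge\delta$, it is then likely that
$$S\le n^b\quad\Longrightarrow\quad T_i\le Ce^{|\rho_1|}+n^{b/\bar\alpha_i+2\eta}. \tag{19}$$

*Step 5: counting.* All statements in this step hold on a likely event. Apply (18) with $(i,s)=(1,1-\eta)$. By (c), successes in different complete trials are at least $\lfloor n^{1-\eta}/\ell^3\rfloor$ rounds apart, so there are at most $n^{\eta+o(1)}$ of them. Hence $K\le n^{\alpha_1+2\eta+o(1)}$. By (17) and (19),
$$S\le n^{\alpha_1+3\eta},\qquad T_2\le Ce^{|\rho_1|}+n^{(\alpha_1+3\eta)/\bar\alpha_2+2\eta}. \tag{20}$$
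For large $n$ we have $N_n(\kappa)\le S$ and $M_n\le S+T_2$. With $\rho_1=0$, these give the upper bounds on the exponents in (11), up to $O(\eta)$.

For the lower bounds, let $\rho_1=0$ and use (19) with $b=\alpha_1(1-3\eta)$. If $S\le n^b$, then $S+T_1+T_2=o(n)$, a contradiction. Thus (17) gives $K\ge n^{\alpha_1-4\eta}$. By (18) with $(i,s)=(2,0)$, at least $n^{\alpha_1-6\eta}$ complete trials succeed. Each contributes a round to $N_n(\kappa)$ and a round to $M_n$.

If $\alpha_2<1$, apply (18) also with $i=2$ and $s=(\alpha_1-6\eta)/\alpha_2$. At least one success occurs, and (c) gives $M_{2n}\ge\lfloor n^s/\ell^3\rfloor$. The lower bounds now match the upper bounds up to $O(\eta)$ in the exponents.

For the loss, suppose only that $e^{|\rho_1|}=O(n^{1-\eta})$. Cut $[1,n]$ into blocks of length $B$. At most $S+1$ blocks are incomplete or contain a shallow time. Their total loss is at most $(S+1)B\ell^2=o(n)$. Every other block is deep on a single side $i$, and on $\mathcal G$ its loss is $B(J_i+o(1))$. If $J_1<J_2$, then $\alpha_1<\bar\alpha_2$, so (20) gives $T_2=o(n)$ for small $\eta$. If $J_1=J_2$, the side does not matter. In both cases,
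$$L_n/n=J_1+o(1). \tag{21}$$

*Step 6: passing to the limit.* Apply the Borel–Cantelli lemma along $n_k=\lceil e^{\sqrt k}\rceil$. The sequences $N_n(\kappa)$, $M_n$ and $L_n$ are nondecreasing, and $n_{k+1}/n_k\to1$. Letting $\eta\to0$ along a sequence proves (11).

For (12), fix a small $\eta$ and cut time into blocks of length $n=\lfloor e^{\bar\rho/(1-\eta)}\rfloor$. Each block starts with $e^{|\rho|}\le(n+1)^{1-\eta}$. By stationarity and uniformity in the start, (21) holds on each block with probability tending to one as $\lambda^+\to0$. The average loss of a block is at most its average of $\|x_t\|^2$, so it is bounded in $L^2$. It therefore converges to $J_1$ in $L^1$, uniformly over blocks. Averaging over blocks proves (12). $\Box$

For independent samples, the threshold (3) is exact well beyond the Gaussian case. We can also settle the Gaussian critical point. No ordering of $J_1$ and $J_2$ is assumed in the next result.

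**Theorem 3:** Let the $x_t$ be independent, with a common density that is bounded away from zero on bounded sets. Suppose that $\mu>\mu_c$, or that $x_t$ is centered Gaussian and $\mu=\mu_c$. For every $\kappa\in(0,1/2)$, every $\epsilon>0$ and all sufficiently small $\lambda^+\ge0$, almost surely
$$\limsup_nN_n(\kappa)/n\le\epsilon .$$
If also $\mu<\mu_2$, then $\limsup_n|L_n/n-J_1|\le\epsilon$ almost surely. In particular, the unclipped algorithm freezes, and in the latter case $L_n/n\to J_1$.

The selected expert is thus decided by the tails of $Q_1$ and $Q_2$. For Gaussian errors, tails and variances give the same ordering. In general they need not.

**Proof:** We first show that, for all large $a$,
$$\int_{-a}^aEe^{\mu|g(\lambda,x_0)|}\,d\rho=\infty. \tag{22}$$
The cubic $g(\cdot,x)$ vanishes at $0$ and $1$. Markov's inequality for polynomials bounds its derivative on $[0,1]$ by $18Q(x)$. So, for $0<\vartheta\le1/2$, we have $|g|\ge(1-\vartheta)Q(x)$ on a subinterval of $[1/36,35/36]$ of length $\vartheta/9$. Choosing $(1-\vartheta)\mu>\mu_c$ proves (22) when $\mu>\mu_c$.

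In the critical Gaussian case, suppose by symmetry that $\mu=\mu_1$. The eigenvalues found above give
$$Ee^{\mu g(\lambda,x_0)}=\big[(1-\mu\theta_1(\lambda))(1+\mu\theta_2(\lambda))\big]^{-1/2}.$$
The smooth nonnegative function $1-\mu\theta_1$ vanishes at an interior point $\lambda^*$. It is therefore $O((\lambda-\lambda^*)^2)$, and (22) follows.

Take $a\ge\ln\frac{1-\kappa}\kappa$ satisfying (22), and call $t$ a *visit* if $|\rho_t|\le a$. For $|\rho|\le a$, the law of $F_{x_0}(\rho)$ dominates $c_a$ times Lebesgue measure on $[-a,a]$, for some $c_a>0$. To see this, change variables from $x$ to $(e(\lambda),d)$, which has determinant one, and restrict to $1\le d\le2$. Then $F$ is affine in $e(\lambda)$, with slope bounded above and away from zero.

If $t$ and $t+1$ are both visits, let $Y_t$ be the number of consecutive non-visits starting at $t+2$, capped at an integer $h$. Otherwise let $Y_t=0$. These runs are disjoint, so $\sum_{t\le n}Y_t\le n+h+1$.

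By (6) and Markov's inequality, a run that starts with $e^{|\rho|}=V\ge2e^a$ lasts at least $V/(4Ew)$ rounds with probability at least $1/2$. Suppose $e^{\bar\rho}\ge\max(2e^a,4hEw)$. Writing $V=e^{|F_{x_0}(\rho)|}$, at every visit we then have
$$E[Y_t\mid x_j,\ j<t]\ge\frac{c_a}2\int_{-a}^aE\Big[\min\Big(h,\frac V{4Ew}\Big)\mathbf 1\{V\ge2e^a\}\Big]d\rho .$$
By (22), this exceeds $1/\epsilon$ for large $h$. Along each residue class modulo $h+1$, the variables $Y_t-E[Y_t\mid x_j,\ j<t]$ are bounded martingale differences. The strong law gives $N_n(\kappa)/\epsilon\le n+o(n)$, which is the first claim.

The martingale strong law also gives $L_n=\sum_{t\le n}J(\lambda_t)+o(n)$. If $\mu<\mu_2$, Theorem 1 makes the upper density of $\{\lambda_t<\kappa'\}$ arbitrarily small for small $\kappa'$, uniformly in $\lambda^+$. The first claim does the same for $\{\kappa'\le\lambda_t\le1-\kappa'\}$. On the remaining rounds $J(\lambda_t)=J_1+O(\kappa')$, which proves the second claim. $\Box$

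## IV. Examples

We illustrate the results in three cases. The numerical values are evaluations of (10).

**Uncorrelated Gaussian errors.** If both errors have variance $\sigma^2$, then
$$\frac1{\mu_c}=\frac{\sigma^2}4\max_{|s|\le1}(1-s^2)\big(s+\sqrt{1+s^2}\big).$$
The maximizer satisfies $s^2=2/\sqrt3-1$, which gives $\mu_c\approx3.224/\sigma^2$. The average loss is $\sigma^2/2+O(\mu)$ for small $\mu$, and exactly $\sigma^2$ for every $\mu>\mu_c$.

With variances $1$ and $3$, we get $\mu_1\approx1.10$ and $\mu_2\approx3.07$. For all $\mu\ge\mu_2$, the number of rounds that favor the worse expert grows with exponent approximately $0.36$.

**Common observation noise.** Let $e_{i,t}=\nu_t+a_{i,t}$, where all variables are independent and centered. The $a_{i,t}$ are Gaussian with variance $\zeta>0$, and $\nu_t$ has variance $\sigma_\nu^2$. If $\nu_t$ is Gaussian, then $\mu_c\sim4/(\sigma_\nu\sqrt{2\zeta})$ as $\zeta/\sigma_\nu^2\to0$.

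If $\nu_t$ is Laplacian, then $\mu_c=0$. Indeed,
$$g(1/2,x)=\tfrac14\Big(\nu+\tfrac{a_1+a_2}2\Big)(a_2-a_1).$$
For any $\mu>0$, the conditional mean of $e^{\mu g}$ given $a_1,a_2$ is infinite once $|a_2-a_1|$ is large. By Theorem 3, the unclipped algorithm freezes at every learning rate.

**Selection of the worse expert.** Let $e_{1,t}$ be Gaussian and $e_{2,t}$ Laplacian, all independent and centered, with any positive variances $J_1$ and $J_2$. Since $Q_1\ge(e_2^2-e_1^2)/8$, we have $\mu_1=0$. On the other hand,
$$-g(\lambda,x)=\lambda\,e(\lambda)\big(e_1-e(\lambda)\big)\le e_1^2/4,$$
so $\mu_2\ge2/J_1$. By Theorem 3, the unclipped algorithm satisfies
$$L_n/n\to J_1\quad\text{almost surely, for every }0<\mu<2/J_1,$$
however large $J_1/J_2$ is. The clipped algorithm comes arbitrarily close to the same loss when $\lambda^+$ is small.

The mixture therefore fails to match its better expert on independent data with all moments finite, at arbitrarily small learning rates. This also shows that the term $\|x_t\|^4e^{\mu Q(x_t)}$ in (8) cannot be replaced by any fixed polynomial in $x_t$.

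## V. Conclusion

For the signal classes studied here, the effect of rare large samples on the sigmoid mixture is governed by one exponential moment, which defines a sharp critical learning rate. For Gaussian errors this rate is explicit and independent of correlation in time. Above it, the algorithm selects the better expert, with exact occupation exponents. For Laplacian errors the critical rate is zero, and the selected expert can be the worse one. Theorems 2 and 3 treat clipping in the limit $\lambda^+\to0$ and do not assert a sharp transition at a fixed clipping level. The behavior exactly at $\mu_c$ is settled for independent Gaussian samples and remains open for correlated ones.
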